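# A note on the consistency of the direct multiplier bootstrap for the empirical copula process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bücher and Dette (2010) showed that the limit of the empirical copula process can be approximated by recomputing the empirical copula with random weights. Their proof combines a functional multiplier central limit theorem, Hadamard differentiability of the copula map and the delta method for the bootstrap. We give a short proof which uses none of these results, nor Donsker's theorem. It rests on a deterministic inequality: near the true copula, the error in linearizing the copula map is at most a constant times the oscillation of the perturbation. The proof covers independent identically distributed observations with continuous margins in any fixed dimension, copulas satisfying the smoothness condition of Segers (2012), and independent identically distributed nonnegative multipliers with finite positive variance.

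## 1 Introduction

The empirical copula $C_n$ of an independent sample estimates a smooth copula $C$ at the parametric rate, and $\sqrt n(C_n-C)$ has a Gaussian limit $\mathbb G_C$ [see Fermanian, Radulović and Wegkamp (2004)]. Inference requires an approximation of this limit, which involves the partial derivatives of $C$. Fermanian et al. (2004) resample the data, while Rémillard and Scaillet (2009) combine multipliers with estimated derivatives. Bücher and Dette (2010) introduced the direct multiplier bootstrap, which weights the joint and the marginal distribution functions alike and needs no such estimates. Their Theorem 2.6 establishes its consistency for bivariate copulas that are continuously differentiable on the closed unit square. Bücher and Volgushev (2013) extended it to arbitrary dimension and to the weaker smoothness condition of Segers (2012).

Both proofs have three ingredients:

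1. Donsker's theorem and the conditional multiplier central limit theorem for empirical processes [Kosorok (2008), Theorem 2.6].
2. Hadamard differentiability of the map from a distribution function to its copula. Bücher and Volgushev (2013) factor this map into three, differentiate each factor, treat the faces of the cube case by case and apply the chain rule.
3. The functional delta method for the bootstrap [Kosorok (2008), Theorem 12.1].

Segers (2012) avoids the delta method for the empirical copula process itself, but relies on Donsker's theorem and the Bahadur–Kiefer theorem for unweighted samples.

The aim of this note is to prove the theorem without these tools. We compare the bootstrap process directly with a linear function of finitely many weighted sums. There are two errors, one from linearization and one from discretization, and the point is that *the same quantity controls both*, namely the oscillation of the centered empirical distribution functions at a fixed scale. One fourth moment shows that this quantity is small. The only limit theorems needed are therefore the law of large numbers and the central limit theorem in $\mathbb R^k$. The comparison also settles the measurability requirement of conditional weak convergence.

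Several steps have precedents. The decomposition behind our Lemma 2.1 is the one used for Stute's (1984) representation [see Tsukahara (2005) and Segers (2012)], and the separate treatment of points near the boundary is taken from Segers (2012). The two-sided bound for quantiles is classical and appears in Bücher and Volgushev (2013) and Segers (2015). Related uniform expansions are given by Neumeyer and Omelka (2023) and, under second-order smoothness, by Bücher and Pakzad (2024). Lemma 2.2 combines standard symmetrization with the idea, going back to Wichura (1969), of applying a maximal inequality one coordinate at a time. Passing to a finite grid is the device used for Theorem 2.9.6 in van der Vaart and Wellner (1996). Our contribution is the inequality of Lemma 2.1, which involves no sequences, rates or tangent directions, and the proof of bootstrap consistency that it permits.

Section 2 states the two lemmas and deduces the theorem. The lemmas are proved in Section 3.

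## 2 The empirical copula process and the direct multiplier bootstrap

Let $X_1,X_2,\dots$ be independent identically distributed random vectors in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Throughout we impose the condition of Segers (2012):

$$\partial_pC \text{ exists and is continuous on } \{u\in[0,1]^d: 0<u_p<1\},\qquad p=1,\dots,d. \tag{1}$$

We put $\partial_pC(u)=0$ if $u_p\in\{0,1\}$. A copula is nondecreasing and 1-Lipschitz in each variable, so $0\le\partial_pC\le1$.

The multipliers $\xi_1,\xi_2,\dots$ are independent identically distributed, nonnegative and independent of the data, with mean $\mu$ and variance $\tau^2\in(0,\infty)$. In particular $\mu>0$. With $\bar\xi_n=n^{-1}\sum_{i=1}^n\xi_i$ define

$$F_n(x)=\frac1n\sum_{i=1}^n\mathbb I\{X_i\le x\},\qquad F_n^*(x)=\frac1n\sum_{i=1}^n\frac{\xi_i}{\bar\xi_n}\,\mathbb I\{X_i\le x\},$$

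where inequalities between vectors are componentwise. On the event $\bar\xi_n=0$, whose probability tends to zero, take $F_n^*=F_n$. For a distribution function $H$ with margins $H_1,\dots,H_d$ the copula map is

$$\Phi(H)(u)=H\big(H_1^-(u_1),\dots,H_d^-(u_d)\big),\qquad H_p^-(t)=\inf\{x\in\mathbb R: H_p(x)\ge t\}.$$

The empirical copula, its weighted version and the direct multiplier process are

$$C_n=\Phi(F_n),\qquad C_n^+=\Phi(F_n^*),\qquad \alpha_n^{dm}=\sqrt n\,\frac\mu\tau\,(C_n^+-C_n).$$

Write $\|\cdot\|$ for the supremum norm on $l^\infty([0,1]^d)$ and $|\cdot|$ for the maximum norm on $\mathbb R^d$. For $f\in l^\infty([0,1]^d)$ let $f_p(t)=f(1,\dots,1,t,1,\dots,1)$, with $t$ in position $p$, and

$$Lf(u)=f(u)-\sum_{p=1}^d\partial_pC(u)f_p(u_p).$$

The map $L$ is linear and $\|Lf\|\le(d+1)\|f\|$. The limiting field is $\mathbb G_C=L\mathbb B_C$, where $\mathbb B_C$ is the centered Gaussian field with continuous paths and covariance $C(u\wedge v)-C(u)C(v)$.

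Let $BL_1$ be the set of 1-Lipschitz functions $h:l^\infty([0,1]^d)\to[-1,1]$. As in Kosorok (2008), the notation $\alpha_n^{dm}\underset{\xi}{\overset{\mathbb P}{\rightsquigarrow}}\mathbb G_C$ means that, in outer probability,

$$\sup_{h\in BL_1}\big|\mathbb E_\xi h(\alpha_n^{dm})-\mathbb Eh(\mathbb G_C)\big|\to0, \tag{2}$$

$$\mathbb E_\xi h(\alpha_n^{dm})^*-\mathbb E_\xi h(\alpha_n^{dm})_*\to0\quad\text{for each }h\in BL_1. \tag{3}$$

Here $\mathbb E_\xi$ is the (outer) expectation over the multipliers with the data held fixed. The stars in (3) denote the least measurable majorant and the greatest measurable minorant with respect to data and multipliers jointly.

The proof is organized around the seminorm

$$\omega_m(f)=\sup\{|f(u)-f(v)|: u,v\in[0,1]^d,\ |u-v|\le 1/m\},\qquad m\in\mathbb N.$$

For right-continuous $f$ the supremum may be restricted to rational points, so the oscillations of all processes below are measurable. Walking from $0$ to $u$ in $m$ equal steps shows that

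$$\|f\|\le m\,\omega_m(f)\qquad\text{if }f(0)=0. \tag{4}$$

The first lemma bounds the linearization error by the oscillation, and the second bounds the oscillation.

**Lemma 2.1.** *Assume (1). For each $m\in\mathbb N$ there is a $\delta_m>0$ such that the distribution function $H$ of any probability measure on $(0,1]^d$ with $\|H-C\|\le\delta_m$ satisfies*

$$\|\Phi(H)-C-L(H-C)\|\le(2d+1)\,\omega_m(H-C).$$

**Lemma 2.2.** *Let $U_1,\dots,U_n$ be independent with distribution function $C$, let $a_1,\dots,a_n\in\mathbb R$ and put $S(u)=\sum_ia_i(\mathbb I\{U_i\le u\}-C(u))$. There is a constant $K$, depending only on $d$, such that for all $m\in\mathbb N$*

$$\mathbb E\,\omega_m(S)^4\le K\Big\{\sum_ia_i^4+\frac1m\Big(\sum_ia_i^2\Big)^2\Big\}.$$

**Theorem 2.3.** *Let the observations be independent identically distributed with continuous margins and a copula satisfying (1). Let the multipliers be independent identically distributed, nonnegative and independent of the data, with mean $\mu$ and variance $\tau^2\in(0,\infty)$. Then*

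$$\alpha_n^{dm}=\sqrt n\,\frac\mu\tau\,(C_n^+-C_n)\underset{\xi}{\overset{\mathbb P}{\rightsquigarrow}}\mathbb G_C\qquad\text{in }l^\infty([0,1]^d).$$

**Proof.** The functions $C_n$ and $C_n^+$ depend on the data only through the coordinatewise ranks. Outside a null set, the variables $U_{ip}=F_p(X_{ip})$ lie in $(0,1)$ and have the same ranks as the $X_{ip}$. We may therefore assume that $X_i=U_i\in(0,1)^d$ has distribution function $C$. Put

$$\beta_n=\sqrt n\,\frac\mu\tau\,(F_n^*-F_n),\qquad W_{nm}=\sqrt n\,\frac\mu\tau\,\big\{\omega_m(F_n^*-C)+\omega_m(F_n-C)\big\}.$$

*Step 1: the oscillation is small.* Given the multipliers, Lemma 2.2 applies to $\sqrt n(F_n^*-C)$ with $a_i=\xi_i/(\sqrt n\,\bar\xi_n)$. By the strong law of large numbers, almost surely $\sum_ia_i^2\to1+\tau^2/\mu^2$ and $\xi_n^2/n\to0$. Hence $\max_ia_i^2\to0$ and $\sum_ia_i^4\to0$. The lemma also applies to $\sqrt n(F_n-C)$, with $a_i=n^{-1/2}$. Markov's inequality and Fatou's lemma for the conditional probabilities give

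$$\limsup_{n\to\infty}\mathbb P(W_{nm}>t)\le\frac{K'}{m\,t^4}\qquad(t>0), \tag{5}$$

where $K'$ does not depend on $m$ or $t$. Taking $m=1$ in (4) and (5) shows that $\|F_n^*-C\|$ and $\|F_n-C\|$ are $O_{\mathbb P}(n^{-1/2})$. So for each fixed $m$, the event $A_{nm}$ that both norms are at most $\delta_m$ has probability tending to one.

*Step 2: comparison with finitely many sums.* Let $\pi_mf(u)=f(\lfloor mu_1\rfloor/m,\dots,\lfloor mu_d\rfloor/m)$, so that $\|f-\pi_mf\|\le\omega_m(f)$. On $A_{nm}$, apply Lemma 2.1 to $F_n^*$ and to $F_n$ and subtract. Since $\omega_m(\beta_n)\le W_{nm}$, we get

$$\|\alpha_n^{dm}-L\pi_m\beta_n\|\le\|\alpha_n^{dm}-L\beta_n\|+\|L(\beta_n-\pi_m\beta_n)\|\le(2d+1)W_{nm}+(d+1)W_{nm}.$$

Define $R_{nm}=\min\{2,(3d+2)W_{nm}\}$ on $A_{nm}$ and $R_{nm}=2$ elsewhere. Then

$$h(L\pi_m\beta_n)-R_{nm}\le h(\alpha_n^{dm})\le h(L\pi_m\beta_n)+R_{nm}\qquad\text{for all }h\in BL_1, \tag{6}$$

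and $\lim_m\limsup_n\mathbb ER_{nm}=0$ by Step 1. Note that $h(L\pi_mf)$ is a $(d+1)$-Lipschitz function of the values of $f$ on the finite grid $\{0,1/m,\dots,1\}^d$. In particular both bounds in (6) are measurable.

*Step 3: the central limit theorem on the grid.* If $\bar\xi_n>0$, then

$$\beta_n(u)=\frac{\mu}{\bar\xi_n}\cdot\frac1{\sqrt n}\sum_{i=1}^n\frac{\xi_i-\mu}{\tau}\big(\mathbb I\{U_i\le u\}-F_n(u)\big).$$

Fix a data sequence for which $F_n\to C$ on the grid; almost every sequence qualifies. The normalized sum has independent centered terms and covariance $F_n(u\wedge v)-F_n(u)F_n(v)$, which converges on the grid to that of $\mathbb B_C$. Lindeberg's condition holds because the $i$th term is bounded in absolute value by $|\xi_i-\mu|/(\tau\sqrt n)$. As $\mu/\bar\xi_n\to1$, the grid values of $\beta_n$ converge in distribution to those of $\mathbb B_C$.

Under convergence in distribution in $\mathbb R^k$, expectations converge uniformly over functions with a common bound and a common Lipschitz constant [Dudley (2002), Theorem 11.3.3]. Hence, almost surely as $n\to\infty$,

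$$\Delta_{nm}=\sup_{h\in BL_1}\big|\mathbb E_\xi h(L\pi_m\beta_n)-\mathbb Eh(L\pi_m\mathbb B_C)\big|\to0.$$

The variable $\Delta_{nm}\le2$ is a function of finitely many indicators $\mathbb I\{U_i\le u\}$. It is therefore measurable, and $\mathbb E\Delta_{nm}\to0$.

To conclude, (6) shows that the left-hand side of (3) lies between $0$ and $2\,\mathbb E_\xi R_{nm}$, and that the left-hand side of (2) is at most

$$\mathbb E_\xi R_{nm}+\Delta_{nm}+\mathbb E\min\{2,(d+1)\,\omega_m(\mathbb B_C)\}.$$

Let $n\to\infty$ and then $m\to\infty$. The expectations of both bounds tend to zero, the last term by continuity of $\mathbb B_C$. Markov's inequality now gives (2) and (3). □

**Remark 2.4.** Theorem 2.6 of Bücher and Dette (2010) is the special case in which $d=2$, the partial derivatives are continuous on all of $[0,1]^2$, and $\int_0^\infty\sqrt{\mathbb P(\xi_1>x)}\,dx<\infty$. The proof above does not use this integrability condition. Multiplier central limit theorems that require only a finite variance are known [see Kosorok (2003)], so we claim novelty for the argument rather than for the weaker assumption.

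## 3 Two finite sample inequalities

**Proof of Lemma 2.1.** By (1), $\partial_pC$ is uniformly continuous on the set where $1/(2m)\le u_p\le1-1/(2m)$. Choose $\delta_m\in(0,1/(2m)]$ such that, for all $p$,

$$|\partial_pC(w)-\partial_pC(u)|\le1/m\qquad\text{if } |w-u|\le\delta_m\text{ and }1/m\le u_p\le1-1/m. \tag{7}$$

Write $D=H-C$ and $\omega=\omega_m(D)$. Fix $u\in[0,1]^d$ and let $v_p=\max\{0,H_p^-(u_p)\}$. Since $H_p(0)=0$, we have $\Phi(H)(u)=H(v)$. The quantile inequalities $H_p(v_p-)\le u_p\le H_p(v_p)$ read

$$D_p(v_p-)\le u_p-v_p\le D_p(v_p), \tag{8}$$

with the convention $D_p(0-)=0$. In particular $|u-v|\le\|D\|\le\delta_m<1/m$.

Pass from $u$ to $v$ one coordinate at a time. The mean value theorem gives $C(v)-C(u)=\sum_pq_p(v_p-u_p)$, where $q_p\in[0,1]$ is the value of $\partial_pC$ at a point within distance $\delta_m$ of $u$. Consequently

$$H(v)-C(u)-LD(u)=\{D(v)-D(u)\}+\sum_{p=1}^dq_p\{v_p-u_p+D_p(u_p)\}+\sum_{p=1}^d\{\partial_pC(u)-q_p\}D_p(u_p).$$

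Each of these $2d+1$ terms has absolute value at most $\omega$:

- For the first term this holds because $|u-v|<1/m$.
- For the terms of the first sum it holds because both ends of (8) are within $\omega$ of $D_p(u_p)$.
- In the second sum, if $1/m\le u_p\le1-1/m$, the two factors are bounded by $1/m$ and $m\omega$, by (7) and (4). Otherwise they are bounded by $1$ and $\omega$, because $D_p(0)=D_p(1)=0$. □

For the second lemma we use Lévy's reflection inequality [see Ledoux and Talagrand (1991), Proposition 2.3]. If $V_1,\dots,V_r$ are independent symmetric random vectors in a finite-dimensional normed space, then for $t>0$

$$\mathbb P\Big(\max_{l\le r}\|V_1+\dots+V_l\|>t\Big)\le2\,\mathbb P\big(\|V_1+\dots+V_r\|>t\big). \tag{9}$$

**Proof of Lemma 2.2.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of the $U_i$, and put $T(u)=\sum_i\varepsilon_ia_i\mathbb I\{U_i\le u\}$. By Jensen's inequality, $\mathbb E\,\omega_m(S)^4$ does not decrease if $C(u)$ in the $i$th term of $S$ is replaced by $\mathbb I\{U_i'\le u\}$, where $(U_i')$ is an independent copy of the sample. The terms are then symmetric and may be multiplied by the $\varepsilon_i$. The triangle inequality gives

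$$\mathbb E\,\omega_m(S)^4\le2^4\,\mathbb E\,\omega_m(T)^4.$$

For $1\le p\le d$ and $1\le k\le m$, let $T_{pk}$ be the sum of those terms of $T$ with $(k-1)/m<U_{ip}\le k/m$. For each $p$ we have $T=\sum_kT_{pk}$ almost surely. Changing $u_p$ by at most $1/m$ affects at most two of these summands, each by at most twice its norm. Hence

$$\omega_m(T)^4\le\Big(4d\max_{p,k}\|T_{pk}\|\Big)^4\le(4d)^4\sum_{p,k}\|T_{pk}\|^4.$$

Fix $p$ and $k$, and let $M_j$ be the supremum of $|T_{pk}(u)|$ over all $u$ with $u_1=\dots=u_j=1$. Thus $M_0=\|T_{pk}\|$ and $M_d=|T_{pk}(1,\dots,1)|$. For $1\le j\le d$, condition on the sample and order the terms of $T_{pk}$ by increasing $U_{ij}$. Set $u_1=\dots=u_j=1$ in these terms and regard them as functions of $(u_{j+1},\dots,u_d)$ with the supremum norm. They are independent and symmetric, and their sum has norm $M_j$. Every function $T_{pk}(1,\dots,1,u_j,\cdot)$ is one of their partial sums. So (9) yields $\mathbb P(M_{j-1}>t)\le2\,\mathbb P(M_j>t)$ for all $t>0$.

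Iterating, and using that $U_{ip}$ is uniformly distributed, we obtain

$$\mathbb E\|T_{pk}\|^4\le2^d\,\mathbb E\Big(\sum_i\varepsilon_ia_i\,\mathbb I\Big\{\frac{k-1}m<U_{ip}\le\frac km\Big\}\Big)^4=2^d\Big\{\frac1m\sum_ia_i^4+\frac3{m^2}\sum_{i\ne l}a_i^2a_l^2\Big\}.$$

Summing over the $dm$ pairs $(p,k)$ proves the lemma with $K=3d\,2^d(8d)^4$. □
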